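# High-dimensional dynamics of Iterative Magnitude Pruning in linear regression, and a cube-root law for sparse double descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative Magnitude Pruning (IMP) alternates between training a model and deleting its smallest weights. Each mask is computed from the data on which the model is then retrained. Because of this dependence, the test error of IMP has remained undetermined even in linear regression.

We determine it for isotropic Gaussian data, when the sample size $n$ and dimension $p$ grow proportionally. For any fixed number of rounds, the joint law of all iterates converges to an explicit mean-field process, computed by one finite-dimensional least-squares problem per round. We use this limit to quantify the benefit of iterating. If the final model is at distance $\varepsilon$ from the interpolation threshold, then the best $T$-round schedule has test error of order $\varepsilon^{-1/3^{T-1}}$, with constants independent of $T$ and $\varepsilon$. Each additional round therefore takes the cube root of the double descent peak, and $\log_3\log(1/\varepsilon)+O(1)$ rounds are necessary and sufficient to remove it.

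## 1. Introduction

Deleting small weights and retraining is a standard way to compress a model [HPTD15]. Repeated over several rounds, it is known as Iterative Magnitude Pruning (IMP). It is the algorithm that finds lottery tickets [FC19], and for linear predictors it is also called recursive feature elimination [GWBV02].

We study IMP for least squares, with $n$ samples $y_i=\mathbf x_i^\top\boldsymbol\beta+\zeta_i$ and $p$ features. Three lines of work lead to the questions that we address.

1. *Iterative versus one-shot pruning.* In experiments, several small pruning steps outperform one large step [FC19, PCL+23]. For linear models, [EKT20] gives sufficient conditions for IMP to retain the support of a sparse signal. These results do not give the test error, or the number of rounds needed.

2. *Sparse double descent.* For features chosen independently of the data, the error of least squares has a simple pole where the number of features equals $n$ [BHX20, HMRT22]. A peak has also been observed along the pruning path of neural networks [HXZQ22]. There the mask depends on the data, so the classical formulas do not apply.

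3. *Exact asymptotics of pruning.* The limiting law of the dense solution determines the error after one pruning step without retraining [CLOT21]. Retraining can be treated in the same way if the mask is taken to be independent of the retraining data. Related iterative reweighting methods have been analyzed with fresh samples in each iteration [KRM24].

To our knowledge, two questions have remained open. What is the test error of IMP when all rounds use the same data? How does its peak depend on the number of rounds? We answer both for isotropic Gaussian designs.

### 1.1. Summary of results

Let $n/p\to\delta$, and suppose that round $t$ keeps a fraction $q_t$ of the weights.

1. The joint empirical law of the signal, weights and masks converges almost surely (Theorem 2.3). The schedule may cross the interpolation threshold $q=\delta$, and the weights may be rewound to a random initialization. The limit is given by a forward recursion.

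2. Sparse double descent occurs after any fixed sequence of overparametrized rounds. The error of the next round is of order $1/|q_t-\delta|$ (Theorem 2.4(a)).

3. Among schedules with at most $T$ pruning rounds that end at $\delta\pm\varepsilon$, the optimal error is of order $\varepsilon^{-1/3^{T-1}}$ (Theorem 2.4(b)). One, two and three rounds give $\varepsilon^{-1}$, $\varepsilon^{-1/3}$ and $\varepsilon^{-1/9}$.

4. This improvement requires reusing the data. Retraining on a fresh sample of size $n$ gives error at least of order $1/\varepsilon$, whatever the mask.

### 1.2. Related literature and technical innovations

Data reuse in first-order methods is described by state evolution [Bol14, BM11] and dynamical mean-field theory [CCM21, GTM+24], over a bounded number of steps or a bounded time. Two regressions on a common design are analyzed in [CM24] through a conditional Gordon inequality. The work [CL26] treats two successive risk minimizations in which the first predictions enter the second loss.

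In IMP, every round is trained to convergence without regularization, and near the threshold the selected design is ill-conditioned. Our analysis has two main components.

- *Conditioning on exact solutions.* We follow the Gaussian conditioning strategy of [Bol14], but condition on the primal and dual solutions of a whole round. The unrevealed part of the design is then a Gaussian matrix reweighted by a determinant of Kac–Rice type [AW09]. We show that this weight has a polynomially bounded second moment. A round thus uses up one row direction and one column direction of the design, and the rest can be resampled.

- *A cubic cost of pruning.* Removing a fraction $a$ of the weights creates a perturbation of relative squared size at least of order $a^3$, uniformly over the history. Magnitude pruning attains this order if earlier retraining has refilled the gap that pruning leaves around zero. We construct schedules for which it has.

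### Notational conventions

Vectors and matrices of growing dimension are bold. For such vectors, of any length, $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top\mathbf b/p$ and $\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle$. We write $1_S\mathbf a$ for $\mathbf a$ with the entries outside $S$ set to zero, $\mathbb R^S$ for the vectors supported on $S$, and $\mathbf X_S$ for a column submatrix. The pseudoinverse of $\mathbf A$ is $\mathbf A^+$. Constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants.

## 2. Main results

### 2.1. Model and dynamics

We observe $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\zeta$. Fix an initialization $\boldsymbol\theta\in\mathbb R^p$ and sizes $p=k_0>k_1>\dots>k_T$. Starting from $S_0=\{1,\dots,p\}$, IMP alternates two steps.

**Train.** Among the minimizers of $\|\mathbf y-\mathbf X\mathbf w\|$ over $\mathbb R^{S_t}$, let $\mathbf w_t$ be the one closest to $\boldsymbol\theta$.

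**Prune.** Let $S_{t+1}\subset S_t$ index the $k_{t+1}$ largest entries of $|\mathbf w_t|$, with ties broken by index.

The vector $\mathbf w_t$ is the limit of gradient flow after the surviving weights are rewound to $\boldsymbol\theta$. Continuing from $1_{S_t}\mathbf w_{t-1}$ gives the same limit, because the two starting points differ by an element of the row space of $\mathbf X_{S_t}$.

### 2.2. Model assumptions

**Assumption 2.1.**

(a) The entries of $\mathbf X$, $\boldsymbol\zeta$ and $\boldsymbol\theta$ are independent, with laws $\mathcal N(0,1/p)$, $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\omega^2)$ respectively, where $\sigma>0$ and $\omega\ge0$.

(b) The signal $\boldsymbol\beta$ is deterministic. Its empirical law converges in Wasserstein-2 to the law of a variable $B$ with $0<\mathbb EB^2<\infty$.

(c) As $p\to\infty$ with $T$ fixed, $n/p\to\delta>0$ and $k_t/p\to q_t$. Here $1=q_0>\dots>q_T>0$, and no $q_t$ equals $\delta$.

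The squared prediction error of $\mathbf w$ on a new sample is then $\sigma^2+\|\mathbf w-\boldsymbol\beta\|^2$. We set
$$\varepsilon_t=|q_t-\delta|,\qquad \kappa_t=\frac{\min(q_t,\delta)}{\varepsilon_t},\qquad a_t=q_{t-1}-q_t .$$

### 2.3. Definition of the limit process

Let $B$, $\Theta\sim\mathcal N(0,\omega^2)$ and standard Gaussians $G_0,G_1,\dots$ be independent. When $\omega=0$, we omit $\Theta$ and $\boldsymbol\theta$ from all lists of spanning vectors.

We work in the Hilbert space $\mathbb R\oplus L^2$, whose first coordinate represents the label noise. We identify $V\in L^2$ with $(0,V)$, and put $\bar B=(\sigma,B)$. For an indicator $I$ and $x=(r,V)$, we write $xI=(0,VI)$ and $x(1-I)=x-xI$.

Set $I_0=1$. Round $t$ starts from a mask $I_t$, and from errors $E_s$ and *effective samples* $H_s$ for $s<t$. Let $Q_t$ be the orthogonal projection onto $\{E_0,\dots,E_{t-1}\}^\perp$, and let
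$$\mathcal L_t=\operatorname{span}\{BI_t,\ \Theta I_t,\ G_0I_t,\dots,G_{t-1}I_t\}.$$
If $q_t>\delta$, define
$$M_t=\operatorname*{argmin}_{M\in\mathcal L_t}\Big\{\|M-\Theta\|^2+\kappa_t\|Q_t(M-\bar B)\|^2\ :\ \langle H_s,M-\bar B\rangle=0\text{ for all }s<t\Big\}.\tag{1}$$
If $q_t<\delta$, define
$$M_t=\operatorname*{argmin}_{M\in\mathcal L_t}\Big\{\sum_{s<t}\langle H_s,M-\bar B\rangle^2+\varepsilon_t\|Q_t(M-\bar B)\|^2\Big\}.\tag{2}$$
In both cases put $V_t=Q_t(M_t-\bar B)$, $D_t=\|V_t\|$ and $\tau_t=D_t\sqrt{\kappa_t/q_t}$. Then set
$$W_t=M_t+\tau_tG_tI_t,\qquad E_t=W_t-\bar B,\qquad \hat E_t=\frac{Q_tE_t}{\|Q_tE_t\|},\qquad H_t=G_tI_t-\sqrt\delta\,\hat E_t.\tag{3}$$
The next mask is $I_{t+1}=I_t\,1\{|W_t|>\Lambda_{t+1}\}$, where $\Lambda_{t+1}$ is chosen so that $\mathbb EI_{t+1}=q_{t+1}$.

The term $M_t$ carries the memory of earlier rounds, and $\tau_tG_t$ is the new noise created by retraining. Each program has at most $t+2$ unknowns.

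**Theorem 2.2.** *The minimizers $M_t$ and thresholds $\Lambda_t$ exist and are unique, and $\tau_t>0$ for every $t$.*

### 2.4. Convergence to the limit process

**Theorem 2.3.** *Under Assumption 2.1, almost surely and in Wasserstein-2,*
$$\frac1p\sum_{j=1}^p\delta_{(\beta_j,\ \theta_j,\ (w_{t,j},\,1\{j\in S_t\})_{t\le T})}\longrightarrow\operatorname{Law}\big(B,\Theta,(W_t,I_t)_{t\le T}\big).$$
*The test error of $\mathbf w_t$ converges almost surely to*
$$R_t=\|E_t\|^2=\|M_t-\bar B\|^2+\kappa_tD_t^2,$$
*and its mean squared training error converges almost surely to $\delta^{-1}\sum_{s\le t}\langle H_s,E_t\rangle^2$.*

### 2.5. The test error near the interpolation threshold

Let $\delta<1$. Denote by $R_T^*(q)$ the infimum of the final limiting test error, over all schedules that end at $q$ and have at most $T$ pruning rounds.

**Theorem 2.4.** *There are $c,C,\varepsilon_*>0$, depending only on $\delta,\sigma,\omega$ and the law of $B$, such that the following hold.*

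*(a) If $t\ge1$ and $q_{t-1}>\delta$, then $R_t\ge c\,a_t^3/\varepsilon_t$. If $q_0,\dots,q_{t-1}$ are held fixed and $q_t\to\delta$, then $\varepsilon_tR_t$ stays bounded away from $0$ and $\infty$.*

*(b) For all $T\ge1$, all $0<\varepsilon\le\varepsilon_*$, and either sign,*
$$c\,\varepsilon^{-1/3^{T-1}}\le R_T^*(\delta\pm\varepsilon)\le C\,\varepsilon^{-1/3^{T-1}} .$$

Fix any sufficiently large error level. By (b), the least number of rounds that reaches $\delta\pm\varepsilon$ within this level is $\log_3\log(1/\varepsilon)+O(1)$.

**Remark 2.5.** Suppose that weight $j$ is instead kept when its history $(w_{0,j},\dots,w_{t,j})$ lies in a fixed set with Lebesgue-null boundary, and that the resulting $q_t$ satisfy Assumption 2.1(c). Theorems 2.2 and 2.3 use only two properties of the rule. Each value of $B$ must survive with positive probability, and the rule must be almost surely continuous under the limit law. Both still hold, because given $B$ the surviving histories follow a restriction of a nondegenerate Gaussian law. The proof of the lower bound in Theorem 2.4(b) does not use magnitudes, so no such rule improves the exponent.

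## 3. Discussion

### 3.1. Dense training and independent masks

For $t=0$ and $\delta<1$, the recursion gives $M_0=\delta B+(1-\delta)\Theta$ and
$$R_0=(1-\delta)(\mathbb EB^2+\omega^2)+\frac{\sigma^2}{1-\delta}.$$
This is the known error of minimum-norm interpolation [HMRT22]. The same classical formulas show that a mask of density $q_t$, independent of the training data, gives error at least $\sigma^2(1+\kappa_t)\ge\sigma^2\delta/\varepsilon_t$. An analysis by sample splitting therefore misses the optimal exponent for every $T\ge2$.

### 3.2. One round with pure noise

Theorems 2.2 and 2.3 also hold for $\boldsymbol\beta=0$, by the same proofs with $B$ omitted from the spanning lists. Take $\omega=0$ and $\delta<q_1<1$, and let $\mu=\mathbb E[G_0^2I_1]$. The constraint in (1) forces $M_1=W_0I_1/\mu$, and hence
$$R_1=\sigma^2\Big(1+\frac{\kappa_0}{\mu}+\kappa_0\kappa_1\frac{1-\mu}{\mu}\Big).$$
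A random mask corresponds to $\mu=q_1$, for which this expression reduces to the classical value $\sigma^2(1+\kappa_1)$. Magnitude pruning has $\mu>q_1$, and so a strictly smaller error. Moreover $1-\mu\sim\pi a_1^3/6$ as $a_1\to0$.

### 3.3. The origin of the cube root

The following heuristic is made rigorous in Appendix D. The smallest fraction $a$ of the weights carries a fraction of order $a^3$ of the squared norm. Retraining amplifies this perturbation by $1/\varepsilon_t$. Passing from $\varepsilon_{t-1}$ to $\varepsilon_t\ll\varepsilon_{t-1}$ therefore multiplies the error by about $1+\varepsilon_{t-1}^3/\varepsilon_t$. A good schedule pays $1/\varepsilon_1$ in the first round, and then roughly cubes its distance to the threshold in each later round.

## 4. Conclusion

We have determined the limiting dynamics of IMP in Gaussian linear regression, and the order of its smallest achievable error near the interpolation threshold for each number of rounds. Our results take $p\to\infty$ with the number of rounds fixed, and they leave several questions open.

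1. What is the limit when weights are removed one at a time?
2. Which schedule is optimal away from the threshold?
3. Does the cube-root law persist for correlated features, or for neural networks?

## Appendix A. Existence and uniqueness of the limit process

A *linear form* is a random variable $Z=bB+b'\Theta+\sum_sb_sG_s$. We write $\nu(Z)$ for the standard deviation of its Gaussian part $Z-bB$.

**Lemma A.1.** *If $Z$ is a linear form and $\mathcal O$ is any event of probability $a$, then $\mathbb E[Z^21_{\mathcal O}]\ge a^3\nu(Z)^2/8$.*

*Proof.* We may assume $\nu=\nu(Z)>0$. The density of $Z$ is at most $1/(\nu\sqrt{2\pi})$, so $\mathbb P(|Z|\le a\nu/2)\le a/2$. Thus $Z^2>a^2\nu^2/4$ on a part of $\mathcal O$ of probability at least $a/2$. ∎

Suppose round $t$ is defined and $D_t>0$. Since $G_tI_t$ is orthogonal to all elements constructed before it,
$$Q_tE_t=V_t+\tau_tG_tI_t,\qquad\|Q_tE_t\|^2=(1+\kappa_t)D_t^2,\qquad 1+\kappa_t=\frac{\max(q_t,\delta)}{\varepsilon_t}.\tag{4}$$
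Substitution in (3) gives
$$H_t=\frac{\varepsilon_t^{3/2}}{\sqrt{\delta q_t}\,D_t}\,(\tau_tG_tI_t-\kappa_tV_t)\quad\text{if }q_t>\delta,\qquad H_t=-\frac{\sqrt{\varepsilon_t}}{D_t}\,V_t\quad\text{if }q_t<\delta.\tag{5}$$

*Proof of Theorem 2.2.* Suppose the rounds $s<t$ are defined, with $\tau_s>0$. Then $W_s=Z_sI_s$, where $Z_s$ is a linear form in $B,\Theta,G_0,\dots,G_s$ whose $G_s$-coefficient is $\tau_s$. On $\{I_s=1\}$, the elements $E_s,V_s,H_s$ also agree with linear forms in these variables.

Given the earlier variables, $Z_s$ has a positive density. Hence $\Lambda_t$ is uniquely defined if $t\ge1$, and $\mathbb P(I_t=1\mid B)>0$. We check three properties.

*(i) The vectors spanning $\mathcal L_t$ are linearly independent.* If $ZI_t=0$ for a linear form $Z$, then $\nu(Z)=0$ by Lemma A.1. Since $\mathbb E[B^2I_t]>0$, the coefficient of $B$ also vanishes.

*(ii) $Q_t$ is injective on $\mathcal L_t+\operatorname{span}(\bar B)$.* This is trivial for $t=0$. Otherwise, suppose $M+b\bar B=\sum_{s<t}\alpha_sE_s$ with $M\in\mathcal L_t$. The event $\{I_{t-1}=1,I_t=0\}$ has probability $a_t>0$, and on it $bB=\sum_s\alpha_s(Z_s-B)$. By Lemma A.1, $\sum_s\alpha_sZ_s$ has no Gaussian part. Reading off the coefficients of $G_{t-1},\dots,G_0$ in turn gives $\alpha=0$.

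*(iii) If $q_t>\delta$, the elements $H_sI_t$, $s<t$, are linearly independent in $\mathcal L_t$.* By (5), they form a triangular system with diagonal coefficients $\varepsilon_s/q_s>0$.

By (iii), the strictly convex program (1) is feasible. By (ii), the program (2) is strictly convex, and $D_t>0$ in both cases. ∎

## Appendix B. Resampling the design

We absorb the noise into a column with index $0$, which belongs to no mask:
$$\bar{\mathbf X}=\big[\boldsymbol\zeta/(\sigma\sqrt p),\ \mathbf X\big],\qquad\bar{\boldsymbol\beta}=(\sigma\sqrt p,\boldsymbol\beta),\qquad\mathbf e_t=\mathbf w_t-\bar{\boldsymbol\beta}.$$
Then $\bar{\mathbf X}$ has i.i.d. $\mathcal N(0,1/p)$ entries, $\mathbf y=\bar{\mathbf X}\bar{\boldsymbol\beta}$, and $\|\mathbf e_t\|^2$ is the test error. With $S=S_t$, define the dual solution
$$\mathbf u_t=(\mathbf X_S\mathbf X_S^\top)^{-1}(\mathbf y-\mathbf X_S\boldsymbol\theta_S)\quad\text{if }|S|>n,\qquad\mathbf u_t=\mathbf y-\mathbf X\mathbf w_t\quad\text{if }|S|<n.$$
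Let $\mathbf P_t$ and $\mathbf Q_t$ be the orthogonal projections onto $\{\mathbf u_s:s<t\}^\perp$ and $\{\mathbf e_s:s<t\}^\perp$. Put
$$\hat{\mathbf u}_t=\frac{\mathbf P_t\mathbf u_t}{\|\mathbf P_t\mathbf u_t\|},\qquad\mathbf h_t=\bar{\mathbf X}^\top\hat{\mathbf u}_t,\qquad\mathcal D_t=\big(\boldsymbol\theta,(\mathbf w_s,\hat{\mathbf u}_s,\mathbf h_s)_{s<t}\big).$$
The history $\mathcal D_t$ determines $S_t,\mathbf P_t,\mathbf Q_t$. One round is a deterministic map $\mathcal D_{t+1}=\Phi(\mathcal D_t,\bar{\mathbf X})$. If a step is undefined, the history enters a permanent failure state.

For a matrix $\mathbf G$, let
$$\Psi(\mathcal D_t,\mathbf G)=\sum_{s<t}\hat{\mathbf u}_s\langle\mathbf h_s,\cdot\rangle+\mathbf P_t\mathbf G\mathbf Q_t.$$
Each $\bar{\mathbf X}\mathbf e_s$ equals $0$ or $-\mathbf u_s$, so $\bar{\mathbf X}=\Psi(\mathcal D_t,\bar{\mathbf X})$.

The *resampled process* uses independent copies $\mathbf G^0,\mathbf G^1,\dots$ of $\bar{\mathbf X}$:
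$$\mathcal D_0^*=\boldsymbol\theta,\qquad\mathbf X^t=\Psi(\mathcal D_t^*,\mathbf G^t),\qquad\mathcal D^*_{t+1}=\Phi(\mathcal D_t^*,\mathbf X^t).$$
Let $\mathcal A_t=\mathbb R^{S_t}\oplus\operatorname{span}(\bar{\boldsymbol\beta})$. We call a history *regular* if it has not failed and the following hold:

- $\big||S_t|-n\big|>t$;
- $\mathbf Q_t$ is injective on $\mathcal A_t$;
- if $|S_t|>n$, the vectors $1_{S_t}\mathbf h_s$, $s<t$, are linearly independent.

**Lemma B.1.** *Conditionally on a regular history $\mathcal D_t^*$, for every Borel set $\mathcal O$,*
$$\mathbb P\big[(\mathcal D^*_{t+1},\mathbf X^t)\in\mathcal O\big]\le(n+1)\,\mathbb P\big[(\mathcal D^*_{t+1},\mathbf X^{t+1})\in\mathcal O\big]^{1/2}.$$

*Proof.* Write $S=S_t$, $\mathbf X=\mathbf X^t$ and $\mathbf y=\mathbf X\bar{\boldsymbol\beta}$. Rotate $\mathbb R^n$ so that $\mathbf X$ consists of $t$ known rows $\mathbf H$ above a block $\boldsymbol\Gamma$. This block has density proportional to $\exp(-p\operatorname{Tr}\boldsymbol\Gamma\boldsymbol\Gamma^\top/2)$ on the space of matrices that annihilate $\mathbf e_0,\dots,\mathbf e_{t-1}$.

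**Step 1: The conditional law for ridge regression.** Fix $\lambda>0$, and temporarily define round $t$ by
$$\mathbf u=(\mathbf X_S\mathbf X_S^\top+\lambda)^{-1}(\mathbf y-\mathbf X_S\boldsymbol\theta_S),\qquad\mathbf w_S=\boldsymbol\theta_S+\mathbf X_S^\top\mathbf u.$$
Split $\mathbf u=(\mathbf u',\boldsymbol\xi)$ according to the two blocks. By regularity, there is a subspace $\mathcal B$ with
$$\mathbb R^{p+1}=\operatorname{span}(\mathbf e_s:s<t)\oplus\mathbb R^S\oplus\operatorname{span}(\bar{\boldsymbol\beta})\oplus\mathcal B.$$
Thus $\boldsymbol\Gamma_S$, $\mathbf b=\boldsymbol\Gamma\bar{\boldsymbol\beta}$ and the restriction $\boldsymbol\Gamma_{\mathcal B}$ are linear coordinates for $\boldsymbol\Gamma$.

For fixed $\boldsymbol\Gamma_S$, the map $\mathbf b\mapsto\boldsymbol\xi$ is affine. Its linear part is the lower-right block of $(\mathbf X_S\mathbf X_S^\top+\lambda)^{-1}$. This block has determinant $\det(\mathbf H_S\mathbf H_S^\top+\lambda)/F$, where
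$$F=\det(\mathbf X_S\mathbf X_S^\top+\lambda).$$
Hence $(\boldsymbol\Gamma_S,\boldsymbol\xi,\boldsymbol\Gamma_{\mathcal B})$ has density proportional to $F\exp(-p\operatorname{Tr}\boldsymbol\Gamma\boldsymbol\Gamma^\top/2)$.

Condition on $\boldsymbol\xi$, and then on the linear statistics $\boldsymbol\xi^\top\boldsymbol\Gamma_S$ and $\boldsymbol\xi^\top\boldsymbol\Gamma_{\mathcal B}$. The two blocks of the equation for $\mathbf u$ are
$$(\mathbf H_S\mathbf H_S^\top+\lambda)\mathbf u'+\mathbf H_S\boldsymbol\Gamma_S^\top\boldsymbol\xi=\mathbf H\bar{\boldsymbol\beta}-\mathbf H_S\boldsymbol\theta_S,\qquad\mathbf b=\boldsymbol\Gamma_S\mathbf w_S+\lambda\boldsymbol\xi.$$
They show that $\mathbf u'$, $\mathbf w$ and $\boldsymbol\xi^\top\mathbf b$ are now determined, and therefore so is $\mathcal D^*_{t+1}$.

Let $\boldsymbol\Gamma'$ be $\boldsymbol\Gamma$ with its columns projected onto $\boldsymbol\xi^\perp$. The second equation gives $\boldsymbol\Gamma'(\mathbf w-\bar{\boldsymbol\beta})=0$. The remaining variables $(\boldsymbol\Gamma'_S,\boldsymbol\Gamma'_{\mathcal B})$ are linear coordinates on the space of matrices that have columns in $\boldsymbol\xi^\perp$ and annihilate $\mathbf e_0,\dots,\mathbf e_t$. Also, $\operatorname{Tr}\boldsymbol\Gamma\boldsymbol\Gamma^\top-\operatorname{Tr}\boldsymbol\Gamma'\boldsymbol\Gamma'^\top$ is determined by the conditioning. The conditional law of $\mathbf X$ is therefore the law of $\mathbf X^{t+1}$ reweighted by $F/\tilde{\mathbb E}F$, where $\tilde{\mathbb E}$ averages over $\mathbf G^{t+1}$.

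**Step 2: The second moment of the weight.** After a further rotation, $\mathbf X^{t+1}$ has $t+1$ fixed rows, and its other rows are i.i.d. centered Gaussian vectors. By the Cauchy–Binet formula, $F$ is a nonnegative combination of squared minors of $\mathbf X^{t+1}_S$.

Consider a minor with $k$ random rows. It vanishes if its fixed rows are dependent. Otherwise, it is a constant times the determinant of the random rows restricted to the $k$-dimensional kernel of the fixed rows. Factoring out their common covariance, its square is distributed as a constant times a product of independent variables $\chi_1^2\cdots\chi_k^2$.

The ratio of the second moment of this product to its squared mean is $\prod_{i\le k}(1+2/i)\le(n+1)^2$. Minkowski's inequality gives $(\tilde{\mathbb E}F^2)^{1/2}\le(n+1)\tilde{\mathbb E}F$. By the Cauchy–Schwarz and Jensen inequalities, every bounded continuous $f$ satisfies
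$$\mathbb Ef(\mathcal D^*_{t+1},\mathbf X^t)\le(n+1)\big(\mathbb Ef(\mathcal D^*_{t+1},\mathbf X^{t+1})^2\big)^{1/2}.\tag{6}$$

**Step 3: The limit $\lambda\to0$.** By regularity, $\mathbf X_S$ has full rank almost surely. Given $\mathbf X_S$, the vector $\mathbf P_t\mathbf u_t$ is a nonconstant affine function of $\mathbf b$; for $|S|<n$ this uses $n-|S|>t$. So $\mathbf P_t\mathbf u_t\ne0$ almost surely.

As $\lambda\to0$, we have $\mathbf w\to\mathbf w_t$. Moreover $\mathbf u\to\mathbf u_t$ if $|S|>n$, and $\lambda\mathbf u\to\mathbf u_t$ if $|S|<n$. Since $\mathbf Q_t\mathbf e_t\ne0$ by regularity, the new history and both new projections converge almost surely. Thus (6) holds for $\lambda=0$. It extends to indicators by approximation in $L^2$ of the sum of the two laws. ∎

## Appendix C. Convergence of the dynamics

A sequence of events is *negligible* if its probability is $o(p^{-k})$ for every $k$. In this appendix, convergence means that a deviation of any fixed size is negligible. This notion is preserved by continuous maps, and we discard negligible events without comment.

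**Lemma C.1.** *Let $\mathbf A$ be an $n'\times N$ matrix with i.i.d. $\mathcal N(0,1/p)$ entries, where $n'/p\to\delta$ and $N/p\to q\ne\delta$, $q>0$. Let $\mathbf g,\mathbf g'$ be independent standard Gaussian vectors, independent of $\mathbf A$. Then $\langle\mathbf g,\mathbf F\mathbf g'\rangle\to0$ and $\langle\mathbf g,\mathbf F\mathbf g\rangle\to f$ in each of the following cases:*

| $\mathbf F$ | Condition | $f$ |
|---|---|---|
| $(\mathbf A\mathbf A^\top)^+$ | none | $\min(q,\delta)/\lvert q-\delta\rvert$ |
| $(\mathbf A\mathbf A^\top)^{-2}$ | $q>\delta$ | $\delta q/(q-\delta)^3$ |
| $\mathrm{Id}-\mathbf A\mathbf A^+$ | $q<\delta$ | $\delta-q$ |

*Proof.* These facts are standard. Outside an exponentially unlikely event, the nonzero singular values of $\mathbf A$ lie in a fixed compact subset of $(0,\infty)$ [DS01]. The Marchenko–Pastur law and Gaussian concentration for Lipschitz spectral statistics then give $\operatorname{Tr}\mathbf F/p\to f$. The Hanson–Wright inequality [RV13], applied conditionally on $\mathbf A$, finishes the proof. ∎

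Given a history, define recursively
$$\mathsf L_t=\operatorname{span}\{1_{S_t}\boldsymbol\beta,\,1_{S_t}\boldsymbol\theta,\,1_{S_t}\mathbf z_0,\dots,1_{S_t}\mathbf z_{t-1}\},\qquad\mathsf N_t=\mathbb R^{S_t}\cap\mathsf L_t^\perp,$$
where $\mathbf z_t$ is the projection of $\mathbf w_t$ onto $\mathsf N_t$. Let $\tilde{\mathbf h}_t$ be the projection of $\mathbf h_t$ onto $\mathbf Q_t\mathcal A_t$. Since $\mathbf h_t=\mathbf Q_t\mathbf h_t$, the vectors $\mathbf h_t$ and $\tilde{\mathbf h}_t$ define the same linear functional on $\mathcal A_t$, and hence on every later $\mathcal A_r$.

We call $\bar{\boldsymbol\beta}$, $1_{S_r}\boldsymbol\beta$, $1_{S_r}\boldsymbol\theta$ and $1_{S_r}\mathbf z_s$, for $s\le r$, the *elementary vectors* of level $r$. Their counterparts are $\bar B$, $BI_r$, $\Theta I_r$ and $\tau_sG_sI_r$. We write $\mathbf a\rightsquigarrow A$ if $\mathbf a$ is a combination of elementary vectors with convergent coefficients, and the limiting combination of their counterparts is $A$.

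**Lemma C.2.** *For the resampled process and each $t\le T$:*

*(a) The event that $\mathcal D_t^*$ is not regular is negligible.*

*(b) The joint empirical law of $\boldsymbol\beta$, $\boldsymbol\theta$ and $(\mathbf z_s,1_{S_s})_{s\le t}$ converges in Wasserstein-2 to the law of $B$, $\Theta$ and $(\tau_sG_sI_s,I_s)_{s\le t}$.*

*(c) $\mathbf w_t\rightsquigarrow W_t$ and $\tilde{\mathbf h}_t\rightsquigarrow H_t$, using elementary vectors of level at most $t$.*

*Proof.* Assume the claims for all $s<t$.

**Step 1: The mask and regularity.** For $t\ge1$, the law of $|W_{t-1}|$ on $\{I_{t-1}=1\}$ has a positive density on $(0,\infty)$. The empirical threshold therefore converges to $\Lambda_t$, and $1_{S_t}$ can be appended to the convergent empirical law. For $t=0$, the empirical law of $(\boldsymbol\beta,\boldsymbol\theta)$ converges by Hoeffding's inequality and a $\chi^2$ tail bound.

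Inner products between the vectors constructed so far converge to those of their counterparts. The $E_s$ are linearly independent by (4), so $\mathbf a\rightsquigarrow A$ implies $\mathbf Q_t\mathbf a\rightsquigarrow Q_tA$.

For $s<t$, the restrictions of $\bar{\boldsymbol\beta},\boldsymbol\theta,\mathbf e_s,\tilde{\mathbf h}_s$ to $S_t$ lie in $\mathsf L_t$. These vectors are therefore orthogonal to $\mathsf N_t$. Consequently $\mathbf Q_t$ is the identity on $\mathsf N_t$, and there is an orthogonal decomposition
$$\mathbf Q_t\mathcal A_t=\mathsf N_t\oplus\mathsf V,\qquad\mathsf V=\mathbf Q_t\big(\mathsf L_t+\operatorname{span}(\bar{\boldsymbol\beta})\big).$$
Properties (i)–(iii) of Appendix A say that the relevant limiting Gram matrices are nonsingular. This proves (a).

**Step 2: Reduction to fixed dimension.** Condition on $\mathcal D_t^*$, and view $\boldsymbol\Gamma=\mathbf P_t\mathbf G^t\mathbf Q_t$ as a map into the range of $\mathbf P_t$. Its restriction $\mathbf A$ to $\mathsf N_t$ is a Gaussian matrix as in Lemma C.1, and is independent of its restriction to $\mathsf V$.

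Write $\mathbf w=\mathbf m+\mathbf z$ with $\mathbf m\in\mathsf L_t$ and $\mathbf z\in\mathsf N_t$, and put $\mathbf v=\mathbf Q_t(\mathbf m-\bar{\boldsymbol\beta})\in\mathsf V$. Then
$$\mathbf X^t(\mathbf w-\bar{\boldsymbol\beta})=\sum_{s<t}\hat{\mathbf u}_s\langle\tilde{\mathbf h}_s,\mathbf m-\bar{\boldsymbol\beta}\rangle+\boldsymbol\Gamma\mathbf v+\mathbf A\mathbf z,\qquad\|\mathbf w-\boldsymbol\theta\|^2=\|\mathbf m-\boldsymbol\theta\|^2+\|\mathbf z\|^2.$$
In both regimes, the optimal $\mathbf z$ for a given $\mathbf m$ is $\mathbf z(\mathbf v)=-\mathbf A^+\boldsymbol\Gamma\mathbf v$. Define
$$\boldsymbol\xi(\mathbf v)=-(\mathbf A\mathbf A^\top)^{-1}\boldsymbol\Gamma\mathbf v\quad\text{if }q_t>\delta,\qquad\boldsymbol\xi(\mathbf v)=-(\mathrm{Id}-\mathbf A\mathbf A^+)\boldsymbol\Gamma\mathbf v\quad\text{if }q_t<\delta.$$
If $q_t>\delta$, the optimal $\mathbf m_t$ minimizes $\|\mathbf m-\boldsymbol\theta\|^2+\|\mathbf z(\mathbf v)\|^2$ subject to $\langle\tilde{\mathbf h}_s,\mathbf m-\bar{\boldsymbol\beta}\rangle=0$ for $s<t$. If $q_t<\delta$, it minimizes $\sum_{s<t}\langle\tilde{\mathbf h}_s,\mathbf m-\bar{\boldsymbol\beta}\rangle^2+\|\boldsymbol\xi(\mathbf v)\|^2$.

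Apply Lemma C.1 to the images under $\boldsymbol\Gamma$ of an orthonormal basis of $\mathsf V$. Uniformly over unit vectors $\mathbf v,\mathbf v'\in\mathsf V$, we obtain $\|\mathbf z(\mathbf v)\|^2\to\kappa_t$ and
$$\begin{aligned}&\|\boldsymbol\xi(\mathbf v)\|^2\to\delta q_t/\varepsilon_t^3,&&\langle\boldsymbol\xi(\mathbf v),\boldsymbol\Gamma\mathbf v'\rangle+\kappa_t\langle\mathbf v,\mathbf v'\rangle\to0&&\text{if }q_t>\delta,\\&\|\boldsymbol\xi(\mathbf v)\|^2\to\varepsilon_t,&&\langle\boldsymbol\xi(\mathbf v),\boldsymbol\Gamma\mathbf v'\rangle+\varepsilon_t\langle\mathbf v,\mathbf v'\rangle\to0&&\text{if }q_t<\delta.\end{aligned}\tag{7}$$
In the given basis of $\mathsf L_t$, the coefficients of the program for $\mathbf m_t$ thus converge to those of (1) or (2). The limiting Hessian is positive definite and the limiting constraints are independent, so the minimizer is continuous in these coefficients. Hence $\mathbf m_t\rightsquigarrow M_t$, the corresponding vector $\mathbf v_t$ satisfies $\mathbf v_t\rightsquigarrow V_t$, and $\|\mathbf z_t\|^2\to\kappa_tD_t^2=q_t\tau_t^2$.

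**Step 3: The new Gaussian variable.** Replacing $\mathbf A$ by $\mathbf A\mathbf O$, with $\mathbf O$ orthogonal on $\mathsf N_t$, preserves its law. It leaves $\mathbf m_t$ unchanged and rotates $\mathbf z_t$. So, given the history, the direction of $\mathbf z_t$ is uniform in $\mathsf N_t$.

Realize this direction by projecting an independent standard Gaussian vector $\mathbf g$ onto $\mathsf N_t$. Since $\dim\mathsf L_t\le t+2$, we get $\|\mathbf z_t-\tau_t1_{S_t}\mathbf g\|\to0$. Hoeffding's inequality for bounded Lipschitz test functions, with a $\chi^2$ bound for the second moment, proves (b). Also $\mathbf w_t=\mathbf m_t+\mathbf z_t\rightsquigarrow W_t$.

**Step 4: The new effective sample.** We have $\mathbf P_t\mathbf u_t=\boldsymbol\xi(\mathbf v_t)$. For $q_t<\delta$ this is the formula for the residual. For $q_t>\delta$, project the identity $\mathbf w_S-\boldsymbol\theta_S=\mathbf X_S^\top\mathbf u_t$ onto $\mathsf N_t$. This gives $\mathbf z_t=\mathbf A^\top\mathbf P_t\mathbf u_t$, which implies the claim.

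It follows that $\tilde{\mathbf h}_t$ is the projection of $\boldsymbol\Gamma^\top\boldsymbol\xi(\mathbf v_t)/\|\boldsymbol\xi(\mathbf v_t)\|$ onto $\mathsf N_t\oplus\mathsf V$. Its component in $\mathsf N_t$ is $\mathbf z_t/\|\boldsymbol\xi(\mathbf v_t)\|$ if $q_t>\delta$, and zero otherwise. Its component in $\mathsf V$ is given by (7). Comparison with (5) shows that $\tilde{\mathbf h}_t\rightsquigarrow H_t$. ∎

*Proof of Theorem 2.3.* We claim that events negligible for $(\mathcal D_t^*,\mathbf X^t)$ are negligible for $(\mathcal D_t,\bar{\mathbf X})$. At $t=0$ the two pairs have the same law.

Suppose the claim holds at $t$, and take events negligible for $(\mathcal D^*_{t+1},\mathbf X^{t+1})$. By Lemmas B.1 and C.2(a), they are negligible for $(\mathcal D^*_{t+1},\mathbf X^t)$. This pair and $(\mathcal D_{t+1},\bar{\mathbf X})$ are the images of the two pairs at time $t$ under the same map. So the claim holds at $t+1$.

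The conclusions of Lemma C.2 concern only the history, and hence hold for IMP itself. The Borel–Cantelli lemma makes the convergence almost sure. Finally, the test error is $\|\mathbf e_t\|^2$, and the training error is $(p/n)\|\bar{\mathbf X}\mathbf e_t\|^2=(p/n)\sum_{s\le t}\langle\tilde{\mathbf h}_s,\mathbf e_t\rangle^2$. ∎

## Appendix D. The error near the interpolation threshold

Throughout, $\delta<1$. Unless stated otherwise, constants depend only on $\delta,\sigma,\omega$ and the law of $B$.

### D.1. The cost of one round

**Lemma D.1.** *Let $t\ge1$ and $q_{t-1}>\delta$. Every $x\in\operatorname{span}(E_0,\dots,E_{t-1})$ satisfies*
$$\|(x+\bar B)(1-I_t)\|^2\ge c\,a_t^3\,(1+\|x\|^2).\tag{8}$$
*Consequently,*
$$D_t^2\ge c\,a_t^3\big(1+\|M_t-\bar B\|^2\big),\qquad\frac{\delta D_t^2}{\varepsilon_t}\le R_t\le C\Big(\frac1{a_t^3}+\frac1{\varepsilon_t}\Big)D_t^2.\tag{9}$$

*Proof.* We first show that
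$$\|x\|\le C\,\|x+\bar B-bBI_t\|\qquad\text{for every }b\in\mathbb R.\tag{10}$$
The restriction of $\bar{\mathbf X}$ to a fixed plane is an $n\times2$ Gaussian matrix. Its least singular value is at least $2^{-1/2}$ times the smaller distance from one column to the span of the other. Each squared distance has law $\chi^2_{n-1}/p$, and $\mathbb P(\chi_k^2\le sk)\le(es)^{k/2}$. For a small constant $c_0$, the least singular value is therefore below $c_0$ with probability at most $4^{-p}$, for large $p$.

By a union bound, with high probability $\|\bar{\mathbf X}\mathbf x'\|\ge c_0\|\mathbf x'\|$ for all $S$ and all $\mathbf x'\in\operatorname{span}(1_S\boldsymbol\beta,\bar{\boldsymbol\beta})$. With high probability, $\bar{\mathbf X}$ also has operator norm at most $2+\sqrt\delta$.

Let $\mathbf x$ be the combination of $\mathbf e_0,\dots,\mathbf e_{t-1}$ with the same coefficients as $x$. These rounds interpolate, so $\bar{\mathbf X}\mathbf x=0$. For $\mathbf x'=b1_{S_t}\boldsymbol\beta-\bar{\boldsymbol\beta}$ we get $c_0\|\mathbf x'\|\le(2+\sqrt\delta)\|\mathbf x-\mathbf x'\|$, and thus $\|\mathbf x\|\le C\|\mathbf x-\mathbf x'\|$. Theorem 2.3 now gives (10).

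Let $\eta=\|(x+\bar B)(1-I_t)\|$. On $\{I_{t-1}=1\}$, the element $x+\bar B$ equals a linear form $Z$. Lemma A.1, applied to $\{I_{t-1}=1,I_t=0\}$, gives $\nu(Z)^2\le8\eta^2/a_t^3$. Taking $b$ in (10) to be the $B$-coefficient of $Z$,
$$\|x\|^2\le C\big(\eta^2+\nu(Z)^2\big)\le C\eta^2/a_t^3.$$
The first coordinate of $x+\bar B$ shows that $\sigma\le\eta+\|x\|$. These two bounds prove (8).

For (9), take $x=M_t-\bar B-V_t$. Then $\eta\le D_t$, $\|M_t-\bar B\|^2=\|x\|^2+D_t^2$, and $R_t=\|x\|^2+(1+\kappa_t)D_t^2$. ∎

Let $\mathcal E_t=\|W_{t-1}(1-I_t)\|^2$ be the squared norm of the pruned weights.

**Lemma D.2.** *Let $t\ge1$, $q_{t-1}>\delta$, $q_t\ge\delta/2$ and $\mathbb E[B^2I_t]\ge b_0>0$. Then $D_t^2\le C\mathcal E_t$. If $q_t>\delta$, then also $\|W_t-W_{t-1}\|^2\le C\mathcal E_t/\varepsilon_t$. Here $C$ may depend on $b_0$.*

*Proof.* The constraints in (1), together with (5), give $\langle H_s,W_{t-1}-\bar B\rangle=0$ for all $s\le t-1$. We correct $W_{t-1}I_t$ so that it satisfies the same equations.

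For a linear form $Z$ with $B$-coefficient $b$, Lemma A.1 gives $\nu(Z)\le C\|ZI_t\|$. Also $|b|\sqrt{b_0}\le\|ZI_t\|+\nu(Z)$. Hence $\|Z\|\le C\|ZI_t\|$. Every $H\in\operatorname{span}(H_s:s<t)$ agrees with a linear form on $\{I_{t-1}=1\}$, so
$$|\langle H,W_{t-1}(1-I_t)\rangle|\le C\sqrt{\mathcal E_t}\,\|HI_t\|.$$
By the Riesz representation theorem, there is $U\in\mathcal L_t$ with $\|U\|\le C\sqrt{\mathcal E_t}$ and $\langle H,U\rangle=\langle H,W_{t-1}(1-I_t)\rangle$ for all such $H$. Then $M^\circ=W_{t-1}I_t+U$ satisfies the constraints in (1). Since $Q_tE_{t-1}=0$,
$$\|Q_t(M^\circ-\bar B)\|^2\le\|M^\circ-W_{t-1}\|^2\le C\mathcal E_t.$$
If $q_t<\delta$, comparing $M_t$ with $M^\circ$ in (2) finishes the proof.

Suppose $q_t>\delta$. The Lagrange condition for round $t-1$ is
$$(M_{t-1}-\Theta+\kappa_{t-1}V_{t-1})I_{t-1}\in\operatorname{span}(H_sI_{t-1}:s<t-1).$$
By (5), it follows that $(W_{t-1}-\Theta)I_{t-1}\in\operatorname{span}(H_sI_{t-1}:s\le t-1)$. Every $M$ feasible in round $t$ therefore has $\langle W_{t-1}-\Theta,M-W_{t-1}\rangle=0$. So we may replace $\Theta$ by $W_{t-1}$ in the objective of (1). Comparison with $M^\circ$ yields
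$$\|W_t-W_{t-1}\|^2=\|M_t-W_{t-1}\|^2+\kappa_tD_t^2\le C(1+\kappa_t)\mathcal E_t.$$
Both claims follow, since $\kappa_t\ge\delta$ and $1+\kappa_t\le1/\varepsilon_t$. ∎

*Proof of Theorem 2.4(a).* The lower bounds follow from (9). If the earlier rounds are fixed and $q_t\to\delta$, then $\Lambda_t$ is bounded, so $\mathbb E[B^2I_t]$ is bounded below. Also $\mathcal E_t\le\|W_{t-1}\|^2$ and $a_t\to\varepsilon_{t-1}>0$. Lemma D.2 and (9) give the upper bound. ∎

### D.2. Proof of the lower bound in Theorem 2.4(b)

The bound decreases with $T$, so it suffices to consider a schedule with exactly $T$ pruning rounds and $\varepsilon_T=\varepsilon$. Expand $E_T=\sum_{s\le T}\alpha_s\hat E_s$, and define
$$x_t=\sum_{s<t}\alpha_s\hat E_s,\qquad N_t=1+\|x_{t+1}\|^2,\qquad\eta_t=\|(x_t+\bar B)(1-I_t)\|,\qquad\rho_t=\varepsilon_t+\frac{\eta_t^2}{N_t}.$$
The sequence $N_t$ is nondecreasing, with $N_t\ge\alpha_t^2$ and $N_T=1+R_T$.

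By (4), $\|\hat E_t(1-I_t)\|^2\le1/(1+\kappa_t)\le\varepsilon_t/\delta$. The masks are nested and $(E_T+\bar B)(1-I_T)=0$. So, with $\eta_{T+1}=0$,
$$\eta_t\le\eta_{t+1}+\sqrt{N_t\varepsilon_t/\delta}\qquad(0\le t\le T).\tag{11}$$
In particular $\rho_T\le C\varepsilon$. Also $\rho_0\ge1-\delta$.

For $1\le t\le T$, let $\psi_t=\eta_t^2/N_{t-1}$, which is bounded by a constant. We claim that
$$\varepsilon_{t-1}\le\varepsilon_t+C\psi_t^{1/3}.$$
If $q_{t-1}<\delta$, this holds because $\varepsilon_{t-1}<\varepsilon_t$. Otherwise it follows from $\varepsilon_{t-1}\le\varepsilon_t+a_t$ and (8). Combining the claim with (11),
$$\rho_{t-1}\le(1+2/\delta)\varepsilon_{t-1}+2\psi_t\le C(\varepsilon_t+\psi_t)^{1/3}\le C\Big(\frac{N_t}{N_{t-1}}\,\rho_t\Big)^{1/3}.$$
Iterate this inequality, taking $C\ge1$ and using $N_t\ge N_{t-1}\ge1$:
$$1-\delta\le C^{3/2}\rho_T^{\,3^{-T}}\prod_{t=1}^T\Big(\frac{N_t}{N_{t-1}}\Big)^{3^{-t}}\le C'\,\varepsilon^{3^{-T}}(1+R_T)^{1/3}.$$
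Cubing and using $R_T\ge\sigma^2$ gives the lower bound. ∎

### D.3. Proof of the upper bound in Theorem 2.4(b)

Let $K$ be a large constant. The constants in Steps 1–3 do not depend on $K$. Take $\varepsilon_1\le K^{-2}$ and set
$$\varepsilon_t=K^t\varepsilon_{t-1}^3\quad(2\le t\le T),\qquad q_t=\delta+\varepsilon_t\quad(1\le t<T),\qquad q_T=\delta\pm\varepsilon_T.$$
By induction, $\varepsilon_t\le K^{-t-1}$ and $\varepsilon_t\le\varepsilon_{t-1}/2$. Hence, for $t\ge2$,
$$a_t\le2K^{-t},\qquad K^{-t}/8\le a_t^3/\varepsilon_t\le8K^{-t}.\tag{12}$$

**Step 1: The first round.** For large $K$ we have $q_T\ge\delta/2$ and $a_1\ge(1-\delta)/2$. The variable $W_0$ does not depend on the schedule, so $\Lambda_1$ is bounded and $\mathbb E[B^2I_1]\ge2b_0$ for a constant $b_0>0$. The later rounds remove total probability at most $2K^{-2}$. Thus, for large $K$, $\mathbb E[B^2I_t]\ge b_0$ for all $t$, and Lemma D.2 applies in every round with the same constant.

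Since $\mathcal E_1\le\|W_0\|^2$, Lemma D.2 and (9) give $D_1\asymp1$. With $\tau=\tau_1$, we obtain
$$\tau^2\asymp\|E_1\|^2\asymp1/\varepsilon_1,\qquad\|W_1\|\le C_0\tau.$$

**Step 2: A density bound.** Recall that $W_t=Z_tI_t$. The density of $Z_t$ *on* an event $\mathcal O$ will mean the density of $\mathbb P(Z_t\in\cdot\,,\mathcal O)$. Suppose that $1\le t<T$ and
$$\|W_t\|\le(C_0+1)\tau,\qquad Z_t=\alpha G_1+Y\quad\text{with }\alpha\in[\tau/2,2\tau],\tag{13}$$
where $Y$ does not involve $G_1$. Markov's inequality for $W_t$ and $G_1$ gives $\mathbb P(I_1=1,|Y|\le C\tau)\ge\delta/2$. The pair $(I_1,Y)$ is independent of $G_1$. Therefore the density of $Z_t$ on $\{I_1=1\}$ is at least $2c_1/\tau$ throughout $[-\tau,\tau]$, where $c_1>0$ depends only on $\delta$ and $C_0$.

**Step 3: The gap around zero is refilled.** We prove by induction that
$$\mathcal E_s\le a_s^3\tau^2/c_1^2\qquad(2\le s\le T).\tag{14}$$
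Fix $1\le t<T$, and assume (14) for $2\le s\le t$. For these $s$, Lemma D.2, (12), and Lemma A.1 applied to $\{I_s=1\}$ give
$$\|W_s-W_{s-1}\|+\nu(Z_s-Z_{s-1})\le CK^{-s/2}\tau.\tag{15}$$
In particular $\|M_s-W_1\|\le\|W_s-W_1\|\le C\tau/K$. For large $K$, this implies $\|M_s-\bar B\|\ge\|E_1\|/2$. Then (9) and (12) give
$$\tau_s\ge cK^{-s/2}\tau\qquad(2\le s\le t).\tag{16}$$

For $1\le s\le t$, (15) shows that the $G_s$-coefficient of $Z_t$ differs from $\tau_s$ by at most $C\tau\sum_{r>s}K^{-r/2}$. For large $K$ this is at most $\tau_s/2$. Hence (13) holds.

For $2\le s\le t$, the event $\{I_{s-1}=1,I_s=0\}$ has probability $a_s$ and does not involve $G_s$. By (12) and (16), the density of $Z_t$ on it is at most $a_s/\tau_s\le CK^{-s/2}/\tau$. These bounds sum to at most $c_1/\tau$ for large $K$.

Subtract them from the bound of Step 2. The density of $Z_t$ on $\{I_t=1\}$ is then at least $c_1/\tau$ throughout $[-\tau,\tau]$. Since $a_{t+1}\le c_1$ for large $K$, we conclude that $\Lambda_{t+1}\le a_{t+1}\tau/c_1$. As $\mathcal E_{t+1}\le a_{t+1}\Lambda_{t+1}^2$, this proves (14) for $s=t+1$. No requirement on $K$ depended on $t$, $T$ or $\varepsilon_1$.

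**Step 4: The choice of $\varepsilon_1$.** Fix such a $K$. For $T\ge2$, Lemma D.2, (9), (12) and (14) give
$$R_T\le C\tau^2(1+a_T^3/\varepsilon_T)\le C/\varepsilon_1.$$
Step 1 gives $R_T\le C/\varepsilon_1$ for $T=1$. The condition $\varepsilon_T=\varepsilon$ is equivalent to
$$\varepsilon_1=\varepsilon^{1/3^{T-1}}K^{-\sum_{t=2}^Tt\,3^{1-t}},$$
and the sum in the exponent lies in $[0,5/4]$. This proves the upper bound whenever $\varepsilon^{1/3^{T-1}}\le K^{-2}$.

Set $\varepsilon_*=K^{-2}$. If that inequality fails for $T$, let $T'\ge1$ be the largest integer for which it holds. By maximality, $\varepsilon^{1/3^{T'-1}}>K^{-6}$. The schedule with $T'<T$ rounds then has error at most a constant $C$, and $C\le C\varepsilon^{-1/3^{T-1}}$. ∎
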